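# Symbolic Dynamic Programming with Formulae of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic dynamic programming describes the $n$-stage value function of a first-order Markov decision process (FOMDP) by a case statement, which can need exponentially many cases. We determine how long an exact first-order solution has to be in the worst case. Fix an FOMDP in the model of Boutilier, Reiter and Price, over domains with at least two objects. Let $t$ be the transcendence degree of its probabilities, rewards and discount factor. The $n$-stage optimal actions, and every condition $V^n\ge q$, are defined by formulae in the vocabulary of the domain, of size $O(n)$ if $t=0$ and $O(n^{t+1}/\log n)$ if $t\ge1$. For rational constants, a single formula of linear size defines the whole value function, and it can be built in time polynomial in $n$ and the specification. For every $t$, examples show that the order of growth cannot be improved.

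## 1 Introduction

An FOMDP specifies a family of planning problems, one for each collection of objects. Boutilier, Reiter and Price [2001] showed that the family can be solved all at once. By their Theorem 1, regression turns a first-order case statement for $V^{n-1}$ into a correct one for $V^n$. The theorem gives no bound on size, and each backup copies the previous formulae many times.

Later work has sought to contain this growth. Relational Bellman backups [Kersting *et al.*, 2004] and first-order decision diagrams [Wang *et al.*, 2008; Joshi *et al.*, 2011] use representations that are easier to simplify. Linear value approximation [Sanner and Boutilier, 2009] gives up exactness. Khardon and Sanner [2017] survey the area. We know of no published subexponential bound for exact solutions in the general model. Simplification alone cannot give one: $V^n$ may take more than $2^n$ values, and case statements and decision diagrams with max or min aggregation list their values.

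We avoid listing the values, but keep the target language. Our solutions are ordinary state formulae, without arithmetic, auxiliary predicates or shared subformulae. They are exact on all domains with at least two objects, finite or infinite. For a fixed FOMDP we prove the following.

- If the numerical constants are algebraic, the optimal actions and each threshold $V^n\ge q$ have definitions of size $O(n)$. If they are rational, one formula of this size defines all of $V^n$, and the construction takes polynomial time (Theorem 1).
- If the constants have transcendence degree $t\ge1$, definitions of size $O(n^{t+1}/\log n)$ exist (Theorem 2).
- Both rates are optimal in the worst case (Theorem 3). For optimal actions with $t\ge 1$, the matching lower bound holds for infinitely many $n$.

The source's representation can be recovered from ours: testing the thresholds in decreasing order gives a case statement for $V^n$.

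Several of our tools are classical. The device for merging repeated subformulae comes from Stockmeyer and Meyer [1973] and Ferrante and Rackoff [1979]; see also Avigad [2003]. Van Ditmarsch *et al.* [2008] avoid exponential regression in a propositional epistemic setting. For rational constants, such devices can be made to yield a polynomial bound. Applied directly, however, they pass numbers of $\Theta(n)$ digits through $n$ backups, which costs at least quadratic size.

To reach linear size we adapt on-line arithmetic [Trivedi and Ercegovac, 1977] to maximization over an unbounded set of actions, using the finiteness of bounded remainders in Pisot bases [Frougny, 1992]. For transcendental constants we replace the given numbers by better behaved ones, an idea used by Koiran [1997] for real machines. The exact exponent requires a sharp separation bound. Its proof uses perturbation and critical points, as do the bounds on polynomial minima of Jeronimo *et al.* [2013].

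Sections 2 and 3 fix the model. Section 4 derives the upper bounds, Section 5 gives the matching examples, and Section 6 discusses limitations.

## 2 Markov Decision Processes

Each state $s$ has a reward $R(s)$ and a nonempty set of executable actions. An executable action $a$ leads to states $s_1,\dots,s_k$ with probabilities $p_1(a,s),\dots,p_k(a,s)$. Given a discount factor $0\le\gamma\le1$, put $V^{-1}=0$ and

$$Q^h(a,s)=R(s)+\gamma\sum_{j}p_j(a,s)V^{h-1}(s_j),\qquad V^h(s)=\max_a Q^h(a,s).\tag{1}$$

Maxima always range over executable actions. They exist because $R$ and the $p_j$ will take finitely many values, so that each $Q^h$ does too. An action is *$n$-optimal* at $s$ if it is executable and $Q^n(a,s)=V^n(s)$.

We assume $0\le R\le1$, so $0\le V^h\le h+1$. An increasing affine change of rewards with rational coefficients achieves this. It preserves optimal actions and changes $V^n$ by a known affine map.

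If $\gamma<1$, then $0\le Q^*-Q^n\le\gamma^{n+1}/(1-\gamma)$. Suppose a stationary policy always takes an action with $Q^n\ge V^n-\delta$. Summing its discounted one-step losses bounds its infinite-horizon loss by

$$\frac{\delta}{1-\gamma}+\frac{\gamma^{n+1}}{(1-\gamma)^2}.\tag{2}$$

## 3 First-Order Representation of MDPs

### 3.1 States and Stochastic Actions

We use the model of Boutilier *et al.* [2001] and suppress situation arguments. A *state* is a structure for a finite vocabulary of relational fluents and rigid (situation-independent) symbols. A *state formula* is a first-order formula with equality in this vocabulary. Domains have at least two objects.

There are finitely many action types $A(\vec x)$, and finitely many deterministic choices $o_1(\vec x),\dots,o_k(\vec x)$ for nature. By adding dummy parameters we give them all the same tuple $\vec x$. An FOMDP $M$ consists of $\gamma$ and the following data.

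1. For each fluent $F$ and choice $o_j$, a state formula $\Phi_{F,j}(\vec y,\vec x)$ saying when $F(\vec y)$ holds after $o_j(\vec x)$. This is the successor state axiom with its action terms eliminated.
2. For each action type, a state formula saying when it is executable.
3. Case statements for $R$ and each $p_j(A(\vec x),\cdot)$. A case statement is a finite list of mutually exclusive, exhaustive state formulae, each paired with a number in $[0,1]$. Choices that do not belong to $A$ have probability zero.

All these formulae may contain arbitrary quantifiers. Let $\theta=(\theta_1,\dots,\theta_m)$ list the numerical constants, including $\gamma$. Let $t$ be the transcendence degree of $\mathbb Q(\theta)$ over $\mathbb Q$. We write $|M|$ for the length of the specification, with rational constants in binary and other constants counted as one symbol.

### 3.2 Some Additional Notation

The *size* of a formula over $\neg,\wedge,\vee,\exists,\forall$ is its number of symbols, each occurrence of a variable counting once. Implied constants may depend on $M$, except in bounds that display $|M|$.

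We freely use Boolean variables, called *bits*. A bit can be replaced by an equation $x=x'$ between two fresh object variables, and a quantifier over it by quantifiers over both. This is sound because there are at least two objects, and it costs a constant factor.

A Boolean circuit with $S$ inputs and binary gates is expressed by a formula of size $O(S)$: quantify a bit for each gate and assert the gate equations.

Tuples of bits code elements of finite sets. An action is coded by bits for its type, followed by $\vec x$. Several relations can be merged into one by adding tag bits and padding their arguments. Finally, $[C]$ is $1$ if the condition $C$ holds and $0$ otherwise.

## 4 Dynamic Programming with Short Formulae

We first show how to unfold a recursive definition at a fixed cost per step. We then bound the precision needed to distinguish values, and design recursive definitions that reach this precision.

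### 4.1 Regression without Copying

For a relation $X$, let $X^\pm(b,\vec v)$ say that the bit $b$ is the truth value of $X(\vec v)$. We use the classical abbreviation device in the following form.

**Lemma 1** *Let $\Psi(\vec y)$ contain a relation symbol $X$. In polynomial time one can construct a formula for $\Psi^\pm(b,\vec y)$ in which $X$ does not occur and $X^\pm$ occurs once, with distinct bound variables as arguments.*

*Proof.* Put $(b\wedge\Psi)\vee(\neg b\wedge\neg\Psi)$ in prenex form. Write its matrix as $\psi(X(\vec t_1),\dots,X(\vec t_r))$, and replace the matrix by

$$\exists b_1\dots b_r\Big(\psi(b_1,\dots,b_r)\wedge\forall b',\vec v\,\Big(\bigvee_l(b'=b_l\wedge\vec v=\vec t_l)\supset X^\pm(b',\vec v)\Big)\Big).$$

The second conjunct holds exactly when each $b_l$ is the truth value of $X(\vec t_l)$. ∎

A *configuration* $c=(s,h,i)$ is a state together with two integer counters. There are three kinds of *move*:

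- *idle* changes nothing;
- *shift* decrements $i$;
- $o_j(\vec x)$ applies that choice to $s$ and decrements $h$.

We write $c\mu$ for the result of the move $\mu$. Moves are coded like actions, with unused codes denoting idle.

A *recurrence* is a formula $\Psi(\vec y)$ that is evaluated at a configuration. Besides bits and the atoms of state formulae, it may contain two further kinds of atom:

- *tests* $\tau(\vec w)$, where $\tau$ is a Boolean function of the bits $\vec w$, the two counters in binary, and some global parameter bits $\vec z$;
- *calls* $X(\vec v)@\mu$, which refer to a relation $X$ at the configuration $c\mu$.

Let $X_0$ be false everywhere. Let $X_{\ell+1}(\vec y;c)$ be the value of $\Psi(\vec y)$ at $c$ when calls refer to $X_\ell$.

**Lemma 2** *Let $0\le h,i\le N$, and suppose $\tau$ has a circuit of size $S$ for counters in $[-N,N]$. Then $X_N(\vec y;s,h,i)$ is defined by a state formula with free variables $\vec y,\vec z$, of size*

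$$N\,(|\Psi|+|M|)^{O(1)}+O(S).$$

*It can be built from $\Psi$, $M$ and the circuit in time polynomial in this bound.*

*Proof.* Put $c=(s,h,i)$. Call fluent atoms and tests *basic questions*. We arrange that all of them are answered in one place.

First, let $\mu_1,\dots,\mu_N$ be tuples of variables coding moves. Let $Y_\ell(f,\vec v)$ say that the fluent coded by $f$ holds of $\vec v$ at $c\mu_1\cdots\mu_\ell$. The relation $Y_0$ is given by a disjunction over the fluents. The relation $Y_\ell$ is defined from $Y_{\ell-1}$ and $\mu_\ell$ by a case distinction over the $\Phi_{F,j}$, with no change for idle and shift.

Apply Lemma 1 to this definition and nest $N$ copies, using fresh bound variables in each. This defines $Y_N^\pm$ in size $N|M|^{O(1)}$.

The counters at $c\mu_1\cdots\mu_N$ are found by counting the moves of each kind. A balanced tree of adders counts $N$ bits with $\sum_l O(lN/2^l)=O(N)$ gates. Hence one formula within the claimed size answers any basic question at $c\mu_1\cdots\mu_N$.

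Second, merge $X_\ell$ and the basic questions into one tagged relation $Z_\ell$. We can define $Z_{\ell+1}$ from $Z_\ell$ without fluents or tests. A basic question is passed unchanged to $Z_\ell$ by an idle call. A question about $X_{\ell+1}$ is answered by $\Psi$, with its fluent atoms and tests replaced by idle calls.

All calls are now atoms of the single relation $(\mu,\vec v)\mapsto Z_\ell(\vec v;c\mu)$. Lemma 1 therefore gives a block of size $(|\Psi|+|M|)^{O(1)}$ with exactly one call. Nest $N$ copies of this block, and name the move variables bound in the $\ell$-th copy from the outside $\mu_\ell$. In the innermost call, insert the formula for $Z_0^\pm$ at $c\mu_1\cdots\mu_N$ supplied by the first step.

By induction from the inside, the subformula within the first $\ell$ blocks defines $Z^\pm_{N-\ell}$ at $c\mu_1\cdots\mu_\ell$. Take $\ell=0$ and fix the sign and tag bits. ∎

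### 4.2 Separating the Values

The *norm* of an integer polynomial is the sum of the absolute values of its coefficients. By induction on (1), each value of $Q^h$ or $V^h$ equals $P(\theta)$ for an integer polynomial $P$ of degree at most $2h+1$ and norm at most $(k+1)^h$.

Let $\mathcal P_n$ be the set of all integer polynomials in $m$ variables of degree at most $2n+1$ and norm at most $2(k+1)^n$. Every comparison of values through stage $n$ is decided by the sign of a member of $\mathcal P_n$ at $\theta$. For transcendental $\theta$, these numbers may be extremely small. We show that moving $\theta$ repairs this without changing any sign.

**Lemma 3** *There is a constant $C$ such that for every $n\ge1$ there is $\theta'\in\mathbb R^m$ satisfying, for all $P\in\mathcal P_n$,*

$$P(\theta)=0\ \Rightarrow\ P(\theta')=0,\qquad P(\theta)>0\ \Rightarrow\ P(\theta')\ge2^{-Cn^{t+1}}.$$

*If $t=0$, we can take $\theta'=\theta$.*

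*Proof.* We use Siegel's lemma in the following form [Hindry and Silverman, 2000, §D.4]. A homogeneous system of at most $U/2$ linear equations in $U$ unknowns, with integer coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $UH$.

*Parameters.* Choose a transcendence basis $\xi^*\in\mathbb R^t$ of $\mathbb Q(\theta)$, and a primitive element $\zeta$ of $\mathbb Q(\theta)$ over $\mathbb Q(\xi^*)$. It is a simple root of its minimal polynomial. By the implicit function theorem, it extends to an analytic root $\zeta(\xi)$ when $\xi^*$ is replaced by a nearby point $\xi$.

The function field $\mathbb F=\mathbb Q(\xi,\zeta(\xi))$ is isomorphic to $\mathbb Q(\theta)$ and is closed under partial differentiation. Let $\theta_l(\xi)\in\mathbb F$ correspond to $\theta_l$. These functions are analytic near $\xi^*$, they satisfy $\theta(\xi^*)=\theta$, and $P(\theta)=0$ implies $P(\theta(\xi))\equiv0$.

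Fix a small closed box $B$ with rational corners and with $\xi^*$ in its interior. For $t=0$, the box is a point and the conditions on gradients below are vacuous.

*Coordinates.* Call the functions $\xi_j$, $\theta_l$ and $\partial_j\theta_l$ *generators*. Fix a basis of $\mathbb F$ over $\mathbb Q(\xi)$ that contains $1$. There is a nonzero $\rho\in\mathbb Z[\xi]$ such that, for every generator $g$, multiplication by $\rho g$ has a matrix over $\mathbb Z[\xi]$.

Suppose $f$ is an integer polynomial in the generators, of degree at most $d$ (with $d\ge1$) and norm at most $H$. Then the coordinates of $\rho^df$ are integer polynomials in $\xi$ of degree $O(d)$ and norm $H2^{O(d)}$. Thus, for fixed $d$,

$$f\text{ is encoded, linearly and injectively, by }O(d^t)\text{ integers of magnitude }H2^{O(d)}.\tag{3}$$

*An extremal point.* Let $\mathcal F$ consist of the functions $P(\theta(\xi))$ with $P\in\mathcal P_n$ and $P(\theta)>0$, together with $2t$ integer affine functions whose nonnegativity defines $B$. Put

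$$\eta=\max_{\xi\in B}\ \min_{f\in\mathcal F}f(\xi).$$

The minimum is positive at $\xi^*$ and nonpositive on the boundary of $B$. We take $\theta'=\theta(\xi)$ at a maximizer. It remains to prove $\eta\ge2^{-O(n^{t+1})}$.

Choose positive reals $a_1,\dots,a_t$ and $b_f$ $(f\in\mathcal F)$ that are jointly linearly independent over $\mathbb Q$. For $\epsilon>0$, put $u_j=\epsilon^{a_j}$ and $v_f=\epsilon^{b_f}$. Let $\xi_\epsilon$ maximize

$$\min_f\,(f(\xi)-v_f)-u\cdot\xi$$

on $B$, and put $y_\epsilon=\min_f(f(\xi_\epsilon)-v_f)$. The perturbation tends to zero uniformly. So $\xi_\epsilon$ is interior for small $\epsilon$, and $y_\epsilon\to\eta$.

The vector $u$ lies in the convex hull of the gradients of those $f$ that attain the minimum at $\xi_\epsilon$. Otherwise a separating hyperplane would give a direction of increase. By Carathéodory's theorem there are distinct $f_0,\dots,f_r\in\mathcal F$, with $r\le t$, and reals $\lambda_1,\dots,\lambda_r$ such that at $\xi_\epsilon$

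$$f_l-y_\epsilon=v_{f_l}\quad(0\le l\le r),\qquad\nabla f_0+\sum_{l=1}^r\lambda_l(\nabla f_l-\nabla f_0)=u.\tag{4}$$

Pass to a sequence $\epsilon\to0$ along which $f_0,\dots,f_r$ do not change.

*An equation for $\eta$.* Regard $y,\lambda_1,\dots,\lambda_r$ as indeterminates. Consider the following $t+r+2$ elements of $\mathbb F[y,\lambda]$:

$$y,\qquad f_l-y\quad(0\le l\le r),\qquad\partial_jf_0+\sum_l\lambda_l(\partial_jf_l-\partial_jf_0)\quad(1\le j\le t).\tag{5}$$

Each has degree at most one in $(y,\lambda)$. Its coefficients have degree $O(n)$ and norm $2^{O(n)}$ in the generators.

Form the $L^{t+r+2}$ power products of these elements with all exponents below $L$. They have degree $O(L)$ in $(y,\lambda)$, with coefficients of degree $O(Ln)$ and norm $2^{O(Ln)}$. By (3), the vanishing of an integer combination of them amounts to $O(L^{r+1}(Ln)^t)$ linear equations, with integer coefficients of magnitude $2^{O(Ln)}$.

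Take $L$ to be a sufficiently large constant multiple of $n^t$. There are then at least twice as many unknowns as equations. Siegel's lemma gives a nonzero integer polynomial $\Gamma$ that vanishes on the tuple (5), with coefficients bounded by some $H=2^{O(n^{t+1})}$. By (4),

$$\Gamma(y_\epsilon,v_{f_0},\dots,v_{f_r},u)=0.$$

Write $\Gamma=\sum_\alpha\Gamma_\alpha(y)\,(v,u)^\alpha$. Distinct monomials $(v,u)^\alpha$ are distinct powers of $\epsilon$. Divide by the lowest power for which $\Gamma_\alpha$ is a nonzero polynomial, and let $\epsilon\to0$. This gives $\Gamma_\alpha(\eta)=0$. A positive root of a nonzero integer polynomial with coefficients bounded by $H$ is at least $1/(H+1)$. ∎

### 4.3 Symbolic Dynamic Programming, One Digit at a Time

We now assume $t=0$. We compute values from the most significant digit downward, so that each step handles a bounded amount of numerical information.

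**The Digits**

Every real number field contains an algebraic integer $\beta>1$ whose images under all other complex embeddings have modulus less than one [Salem, 1963, Ch. I]. Choose such a $\beta$ in $\mathbb Q(\theta)$. After taking a power, we have $\beta\ge2$.

Define $G^h_i$, $W^h_i$ and $d^h_i$ to be zero if $h<0$ or $i<0$. Otherwise put

$$G^h_i(a,s)=[i\ge h]\,\beta^{i-h}R(s)+\frac\gamma\beta\sum_jp_j(a,s)W^{h-1}_i(s_j),$$

$$W^h_i(s)=\beta W^h_{i-1}(s)+d^h_i(s),$$

where the *digit* $d^h_i(s)$ is the least integer, possibly negative, that makes $W^h_i(s)\ge\max_aG^h_i(a,s)$.

We claim that for $h,i\ge0$ and executable $a$,

$$|G^h_i(a,s)-\beta^{i-h}Q^h(a,s)|\le2,\qquad|W^h_i(s)-\beta^{i-h}V^h(s)|\le2.\tag{6}$$

Use induction on $h$, noting that the second error is zero for $h=-1$. The successor terms contribute an error of at most $2\gamma/\beta\le1$ to $G^h_i$. Omitting the reward when $i<h$ subtracts at most $1/2$. So the first error lies in $[-3/2,1]$. Maximization preserves this interval, and choosing the digit adds a number in $[0,1)$. This proves (6).

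The second bound also holds for $i=-1$, since $V^h\le h+1$. Comparing the bounds for $i$ and $i-1$ gives

$$|d^h_i(s)|\le2+2\beta\le3\beta.$$

**The Remainders**

Define the *slack* $e^h_i(a,s)=W^h_i(s)-G^h_i(a,s)$. From the definitions, for $h,i\ge0$,

$$e^h_i=\beta e^h_{i-1}+d^h_i-g^h_i,\qquad g^h_i(a,s)=[i=h]R(s)+\frac\gamma\beta\sum_jp_j(a,s)\,d^{h-1}_i(s_j).\tag{7}$$

Here $|g^h_i|\le4$. The digit $d^h_i$ is the least integer $d$ such that $\beta e^h_{i-1}+d-g^h_i\ge0$ for all executable actions.

To compare values with a threshold, take integers $z_0,z_1,\ldots\in[0,\beta)$ and put

$$u^h_i(s)=W^h_i(s)-\sum_{l=0}^iz_l\beta^{i-l},\qquad\text{so that}\qquad u^h_i=\beta u^h_{i-1}+d^h_i-z_i.\tag{8}$$

The numbers $e$ and $u$ can grow, but once they are large their exact values no longer matter. Let $\operatorname{sat}(x)$ be the point of $[-10,10]$ nearest to $x$. If $|y|\le10(\beta-1)$, then

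$$\operatorname{sat}(\beta x+y)=\operatorname{sat}(\beta\operatorname{sat}(x)+y).\tag{9}$$

Indeed, both sides are $10$ when $x\ge10$, and both are $-10$ when $x\le-10$.

Since $\beta\ge2$, both $3\beta+4$ and $4\beta$ are at most $10(\beta-1)$. So (9) applies to (7) and (8), with any trial digit $|d|\le3\beta$. Saturation preserves signs. We can therefore select the digits and update $\operatorname{sat}(e)$ and $\operatorname{sat}(u)$ using only saturated values.

These values lie in a finite set that is independent of $h,i,a,s$ and the $z_l$. To see this, note that every $e$ or $u$ has the form $x=\sum_ly_l\beta^l$, with $l\ge0$ and the $y_l$ in a fixed finite subset of $\mathbb Q(\theta)$. A fixed integer multiple of $x$ is then an algebraic integer. The images of $x$ under the other embeddings are bounded by fixed geometric series. If also $|x|\le10$, all its conjugates are bounded, which leaves finitely many possibilities.

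**The Recurrence**

Let $X$ merge three relations $\mathit{Dig}(w)$, $\mathit{Slack}(a,w)$ and $\mathit{Cmp}(w)$. They are intended to say that $w$ equals $d^h_i(s)$, $\operatorname{sat}(e^h_i(a,s))$ and $\operatorname{sat}(u^h_i(s))$ respectively. If $h<0$ or $i<0$, each is defined as $w=0$.

Otherwise we use the following abbreviations. Here $a$ codes an action with parameters $\vec x$, $\mathit{Exec}(a)$ says that it is executable, and $d,d'$ range over the integers in $[-3\beta,3\beta]$.

$$\begin{aligned}
\mathit{Pre}(a,v):={}&\exists w,w_1,\dots,w_k\Big(\mathit{Slack}(a,w)@\mathit{shift}\ \wedge\ \bigwedge_j\mathit{Dig}(w_j)@o_j(\vec x)\\
&\qquad\wedge\ v=\beta w-[i=h]R-\beta^{-1}\textstyle\sum_j\gamma p_j(a)\,w_j\Big),\\
\mathit{Ok}(d):={}&\forall a,v\,\big(\mathit{Exec}(a)\wedge\mathit{Pre}(a,v)\supset v+d\ge0\big),\\
\mathit{Least}(d):={}&\mathit{Ok}(d)\wedge\forall d'\,(\mathit{Ok}(d')\supset d\le d').
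\end{aligned}$$

The recurrence $\Psi$ is

$$\begin{aligned}
\mathit{Dig}(w)&\equiv\exists d\,(\mathit{Least}(d)\wedge w=d),\\
\mathit{Slack}(a,w)&\equiv\mathit{Exec}(a)\wedge\exists d,v\,(\mathit{Least}(d)\wedge\mathit{Pre}(a,v)\wedge w=\operatorname{sat}(v+d)),\\
\mathit{Cmp}(w)&\equiv\exists d,w'\,(\mathit{Least}(d)\wedge\mathit{Cmp}(w')@\mathit{shift}\wedge w=\operatorname{sat}(\beta w'+d-z_i)).
\end{aligned}$$

All numerical variables range over fixed finite sets, so each arithmetic condition is a Boolean condition on codes. The values of $R$ and $p_j$ are selected by their case statements. Thus $|\Psi|$ is a constant.

The tests are $h<0$, $i<0$, $i=h$, and the selection of $z_i$. For counters of magnitude at most $N$, comparators and a multiplexer tree compute them with $O(N)$ gates.

Every call decreases $h+i$ by one. By induction, using (7)–(9), $X_N$ has its intended meaning at $(s,h,i)$ whenever $h,i\ge0$ and $N\ge h+i+2$.

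**Reading Off the Solution**

Given a threshold $q$, replace it by the least value of $V^n$ that is at least $q$. If there is none, the required formula is *false*. By Lemma 3, each of $V^n(s)-q$ and $V^n(s)-Q^n(a,s)$ is now either zero or of magnitude at least $\delta=2^{-Cn}$. Choose $K=O(n)$ with $\beta^{K-n}\delta\ge10$.

Let $z_0,z_1,\dots$ be the greedy base-$\beta$ digits of $\beta^{-n}q\in[0,1]$. Then $0\le\beta^{K-n}q-\sum_{l\le K}z_l\beta^{K-l}<1$, and (6) gives

$$|u^n_K-\beta^{K-n}(V^n-q)|\le3,\qquad|e^n_K-\beta^{K-n}(V^n-Q^n)|\le4.$$

Consequently, for executable $a$,

$$\begin{aligned}
V^n(s)\ge q&\iff\operatorname{sat}(u^n_K(s))\ge-3,\\
V^n(s)=q&\iff|\operatorname{sat}(u^n_K(s))|\le3,\\
a\text{ is }n\text{-optimal at }s&\iff\operatorname{sat}(e^n_K(a,s))\le4.
\end{aligned}\tag{10}$$

Lemma 2, with $N=n+K+2$, expresses each right-hand side in size $O(n)$.

For rational constants we can be more explicit. Choose an integer $D\ge2$, with $O(|M|)$ bits, that is a common denominator of the rewards and the products $\gamma p_j$. Take $\beta=D$. The values of $Q^n$ and $V^n$ are multiples of $\delta=D^{-n-1}$, so $K=2n+5$ suffices.

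All numerical variables can now range over $D^{-2}\mathbb Z\cap[-12D,12D]$. Ordinary arithmetic circuits give $|\Psi|=|M|^{O(1)}$, and the tests need $n|M|^{O(1)}$ gates. Moreover, (10) holds for every $q=\sum_{i=0}^{2n+1}z_iD^{n-i}$, with the later digits set to zero. We may therefore leave the binary codes of $z_0,\dots,z_{2n+1}$ free, conjoining the conditions $z_i<D$. Every value of $V^n$ has such an expansion. We have proved:

**Theorem 1** *Let $M$ be an FOMDP with algebraic constants, over domains with at least two objects. For every $n\ge1$, real $q$ and action type $A$, the conditions "$V^n(s)\ge q$" and "$A(\vec x)$ is $n$-optimal at $s$" are defined by state formulae of size $O(n)$. The implied constant depends only on $M$.*

*If the constants are rational, the size is $n|M|^{O(1)}$, and one state formula of this size says that its free bits $\vec z$ code the base-$D$ expansion of $V^n(s)$. This formula and those for the optimal actions can be built in time polynomial in $n$ and $|M|$.*

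The construction needs no theorem prover and no logical simplification.

### 4.4 Arbitrary Real Constants

With transcendental constants, the remainders need not lie in a finite set. We instead address the bits of long numbers, and store the constants once in a table.

For $T\ge n\ge2$, define integers by $W^{-1}=0$ and

$$G^h(a,s)=\lfloor2^TR(s)\rfloor+\Big\lfloor2^{-T}\sum_j\lfloor2^T\gamma p_j(a,s)\rfloor\,W^{h-1}(s_j)\Big\rfloor,\qquad W^h(s)=\max_aG^h(a,s).$$

All rounding is downward, and stage $h$ adds at most $2+kh$ to the error. Hence, with $E=(k+2)(n+1)^2$,

$$0\le2^TQ^n-G^n\le E,\qquad0\le2^TV^n-W^n\le E.\tag{11}$$

**Lemma 4** *For every integer $w\ge0$, the conditions "$W^n(s)\ge w$" and "$a$ is executable and $G^n(a,s)+w\ge W^n(s)$" are defined by state formulae of size*

$$n(\log T)^{O(1)}+O(T/\log T).$$

*The implied constants do not depend on $w$ or on the numerical values of $\theta$.*

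*Proof.* The values $W^h$ and $G^h$ have at most $2T+1$ bits. We may assume the same of $w$, since otherwise both inequalities are trivial.

Let a test return a specified bit of $w$, of a rounded reward, or of a number $\lfloor2^T\gamma p\rfloor$. This is a Boolean function of $\log_2T+O(1)$ inputs. Every Boolean function of $r$ inputs has a circuit of size $O(2^r/r)$ [Lupanov, 1958]. So this table, together with the test $h<0$, needs $O(T/\log T)$ gates.

Let $X(l)$ at $(s,h,0)$ denote bit $l$ of $W^h(s)$, where $l$ is written in binary. Addition, multiplication, truncation and comparison of integers are computable in logarithmic space. So a machine with $O(\log T)$ space computes any bit of $G^h(a,s)$, given access to the bits of its $2k+1$ operands.

The internal configuration of this machine has $O(\log T)$ bits. Its one-step relation is a formula of size $(\log T)^{O(1)}$. That formula reads an operand bit either by a call $X(l')@o_j(\vec x)$, or from the table entry selected by a case statement. Square this relation $O(\log T)$ times, applying Lemma 1 to the definition of squaring. The result defines the bits of $G^h(a,s)$ in size $(\log T)^{O(1)}$. Comparisons between such numbers are defined in the same way.

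The recurrence makes $X(l)$ false if $h<0$. Otherwise, it says that some executable $a$ has bit $l$ of $G^h(a,s)$ set, and has $G^h(a,s)\ge G^h(a',s)$ for every executable $a'$. Add the two required conditions as further tagged components of $X$. The recurrence has size $(\log T)^{O(1)}$, and $n+3$ unfoldings suffice. Apply Lemma 2. ∎

Now let $t\ge1$, fix $n$, and take $\theta'$ from Lemma 3. Since $\mathcal P_n$ is closed under negation, each of its members has the same sign at $\theta$ and $\theta'$. In particular, the new constants lie in $[0,1]$ and the probabilities still sum to one. Substituting $\theta'$ for $\theta$ therefore gives an FOMDP $M'$.

By induction on $h\le n$, each $Q^h(a,s)$ and $V^h(s)$ equals $P(\theta)$ in $M$ and $P(\theta')$ in $M'$, for one and the same polynomial $P$ obeying the bounds of Section 4.2. For the inductive step, note that the difference of two such polynomials lies in $\mathcal P_n$, so the same actions attain the maximum in both models.

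As before, we may assume that $q$ is a value of $V^n$ in $M$. Let $q'$ be the corresponding value in $M'$. Then $V^n\ge q$ in $M$ exactly when $V^n\ge q'$ in $M'$.

Distinct values in $M'$ differ by at least $\delta=2^{-Cn^{t+1}}$. Choose $T=\Theta(n^{t+1})$ with $2^T\delta>2E$, and form $G$ and $W$ for $M'$. By (11):

- an executable $a$ is $n$-optimal exactly when $G^n(a,s)+E\ge W^n(s)$;
- the threshold is met exactly when $W^n(s)\ge\max(0,\lceil2^Tq'-E\rceil)$.

Apply Lemma 4, whose second term dominates for $t\ge1$. We obtain:

**Theorem 2** *Let $M$ be an FOMDP whose constants have transcendence degree $t\ge1$, over domains with at least two objects. For every $n\ge2$, real $q$ and action type $A$, the conditions "$V^n(s)\ge q$" and "$A(\vec x)$ is $n$-optimal at $s$" are defined by state formulae of size $O(n^{t+1}/\log n)$. The implied constant depends only on $M$.*

The constructions also apply to the infinite horizon. An *$\varepsilon$-optimal rule* consists of one state formula for each action type. Together they must select a nonempty set of executable actions in every state, and every stationary policy that obeys them must lose at most $\varepsilon$.

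**Corollary** *Fix $M$ with $\gamma<1$. As $\varepsilon\to0$, it has $\varepsilon$-optimal rules of size $O(\log\frac1\varepsilon)$ if its constants are algebraic, and of size $\log\frac1\varepsilon\cdot(\log\log\frac1\varepsilon)^{O(1)}$ in general.*

*Proof.* Take $n$ to be a sufficiently large constant multiple of $\log\frac1\varepsilon$, and use (2). For algebraic constants, Theorem 1 gives $\delta=0$. In general, apply Lemma 4 to $M$ with $T=n$ and $w=0$. By (11), this gives $\delta=E2^{-n}$. ∎

## 5 Two Illustrations, with Matching Lower Bounds

### 5.1 Emptying a Pile

Two unary fluents describe two piles of boxes. The deterministic action $\mathit{remove}(x)$ is always executable and takes $x$ out of both piles. The reward is $1$ if some pile is empty and $0$ otherwise, and $\gamma=1/2$. Let $s(a,b)$ be the state consisting of disjoint piles of sizes $a$ and $b$.

If $a,b,a',b'\ge n$, no formula with at most $n$ variables distinguishes $s(a,b)$ from $s(a',b')$. This remains true if a free variable denotes a box from the same pile in each. The proof is an induction on formulae, for assignments that agree on equalities and pile membership. When a variable is reassigned, at most $n-1$ other boxes are named, so the choice can be matched in the other state.

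We have $V^n(s(n,n+1))=2^{-n}$ and $V^n(s(n+1,n+1))=0$. So the condition $V^n\ge2^{-n}$ needs more than $n$ variables.

Next, consider a formula with at most $n$ variables that selects some action in every state. It selects a box from the same pile in $s(n,n+1)$ and in $s(n+1,n)$. In one of these states that pile is the larger. There the selected action is not $n$-optimal, and taking it loses at least $(\gamma^n-\gamma^{n+1})/(1-\gamma)=2^{-n}$ over the infinite horizon.

### 5.2 Walking Down a Tree

Fix $t\ge0$ and $\xi\in(0,1)^t$. Put $\xi_0=1$ and $\pi_l=\xi_l/(\xi_0+\dots+\xi_t)$.

The vocabulary has a fluent $\mathit{At}$, a rigid predicate $\mathit{Goal}$, and rigid unary functions $f^A_{l,b}$ for $A\in\{\mathit{left},\mathit{right}\}$, $0\le l\le t$ and $b\in\{0,1\}$. The parameterless action $A$ is always executable. With probability $\pi_l/2$, it replaces $\mathit{At}$ by its image under $f^A_{l,b}$. The reward is $1$ if $\exists x(\mathit{At}(x)\wedge\mathit{Goal}(x))$ and $0$ otherwise, and $\gamma=1/2$. Call this FOMDP $M_\xi$. Its constants generate $\mathbb Q(\xi)$.

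Consider trees of depth $n$ in which $\mathit{At}$ holds only at the root and $\mathit{Goal}$ is a set of leaves. The functions lead from the root to $4(t+1)$ distinct children. At every other inner node, $f^{\mathit{left}}_{l,b}=f^{\mathit{right}}_{l,b}$, and there are $2(t+1)$ children. Then

$$Q^n(A,s)=(\pi_0/4)^n\,P_A(\xi),$$

where each goal leaf reachable through $A$ contributes one monomial to $P_A$. Every monomial of degree at most $n$ belongs to at least $2^n$ leaves on each side. So $P_{\mathit{left}}$ and $P_{\mathit{right}}$ can be any two polynomials of degree at most $n$ with integer coefficients in $[0,2^n]$.

**Values**

If the coordinates of $\xi$ are algebraically independent, $V^n$ takes at least $(2^n+1)^{\binom{n+t}{t}}$ values. Their threshold conditions are pairwise inequivalent. Up to renaming variables, there are only $2^{O(S\log S)}$ formulae of size at most $S$. So some threshold needs size $\Omega(n^{t+1}/\log n)$. For $t=0$, the count of values shows that every case statement for $V^n$ has more than $2^n$ cases.

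**Optimal Actions**

Let $t\ge1$. A formula for "$\mathit{left}$ is $n$-optimal" determines whether $P(\xi)\ge0$, for every integer polynomial $P$ of degree at most $n$ with coefficients in $[-2^n,2^n]$. We show that every open box $B\subseteq(0,1)^t$ contains many sign patterns.

Fix algebraically independent $\xi_2,\dots,\xi_t$ in the corresponding intervals of $B$. Fix positive integers $u,v$ with $u/v$ in its first interval $I$. Consider the polynomials

$$\xi_1^n+2+4J(\xi)+2^{\lfloor n/2\rfloor}(v\xi_1-u),$$

where $J$ has total degree less than $n$ and integer coefficients in $[0,2^{n/4}]$. There are at least $2^{n^{t+1}/(4\,t!)}$ of them.

For large $n$, their coefficients lie in $[-2^n,2^n]$. Each is strictly increasing in $\xi_1>0$. Each has a root in $I$, because the first three terms are uniformly $o(2^{n/2})$ on $B$.

These polynomials are monic in $\xi_1$ and satisfy Eisenstein's criterion at the prime $2$ of $\mathbb Z[\xi_2,\dots,\xi_t]$. They are thus distinct monic irreducible polynomials over $\mathbb Q(\xi_2,\dots,\xi_t)$, and no two share a root. The intervals between their roots give at least $2^{n^{t+1}/(4\,t!)}$ strict sign patterns. Each pattern holds on a nonempty open subset of $B$.

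The truth of a formula in a state does not depend on $\xi$, so one formula can be correct for at most one of these patterns. Choose $c>0$, depending only on $t$, so that for large $n$ the patterns outnumber the formulae of size at most $cn^{t+1}/\log n$. Then $B$ has a nonempty open subset on which no such formula is correct.

Hence, for every $n_0$, the parameters for which all such formulae fail at some $n\ge n_0$ include a dense open set. Intersect these sets over $n_0$, and remove the countably many hypersurfaces defined over $\mathbb Q$. The remaining set is comeager, and so nonempty by Baire's theorem.

Together, the two examples prove:

**Theorem 3**

1. *There is a rational FOMDP in which defining the $n$-optimal actions, or the condition $V^n\ge2^{-n}$, takes more than $n$ variables. Its $\varepsilon$-optimal rules need size $\Omega(\log\frac1\varepsilon)$.*
2. *There is a rational FOMDP in which every case statement for $V^n$ has more than $2^n$ cases.*
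3. *Let $t\ge1$, and let $\xi\in(0,1)^t$ have algebraically independent coordinates. In $M_\xi$, for every $n\ge2$, some condition $V^n\ge q$ needs size $\Omega(n^{t+1}/\log n)$. For a comeager set of such $\xi$, defining the $n$-optimal actions also needs this size for infinitely many $n$.*

## 6 Concluding Remarks

We have replaced the case statements of symbolic dynamic programming by exact formulae whose worst-case growth in the horizon is optimal up to a constant factor. The rate is set by the transcendence degree of the numerical constants. Quantified effects and the number of nature's choices affect only the constant factor.

The results concern the size and construction of a solution, and they do not make it cheap to evaluate. Our formulae have deeply nested quantifiers. This is consistent with Liberatore's [2004] result that succinct MDPs need not have optimal policies of polynomial circuit size unless the polynomial hierarchy collapses. Also, Theorem 2 asserts existence only, since arbitrary real constants need not be computable.

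Two questions remain. One is the best dependence on $|M|$ in Theorem 1. The other is whether the $\log\log\frac1\varepsilon$ factors in the corollary can be removed for all real constants.
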